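\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{Memory Lower Bounds for Precomputed Dominant Resource Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dominant Resource Fairness (DRF) shares $m$ resources among $n$ users by allocating indivisible tasks one at a time, until the next task does not fit. Precomputed DRF (PDRF) approximates this allocation from $m$ sums, collected in one pass over the demands. Its error for a given user lies between $-1$ and $\kappa-1$ tasks, where $\kappa$ is the ratio of the highest dominant share to hers, rounded up. We show that narrowing this range by a single task can be as costly as storing the whole input. Suppose that $m\geq 2$, that $\kappa$ is fixed, and that demands and capacities are $b$-bit integers, with $b$ growing faster than $\log n\log\log n$. Then every deterministic one-pass scheme with a narrower worst-case range needs $(1-o(1))nmb$ bits of memory as $n\to\infty$, and a randomised scheme needs a constant fraction of this. The range of PDRF is attained with $(1+o(1))mb$ bits. We also determine what further passes achieve. For two resources, any fixed number $P\geq2$ of passes, and $n$ and $b$ sufficiently large, shrinking the error bound by a factor $\theta$ takes $\theta^{-1/(P-1)}$ bits, up to a factor $O(b)$.
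\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{introduction}

Dominant Resource Fairness (DRF) divides several resources among users whose tasks need them in different proportions \cite{ghodsi}. It repeatedly gives one task to the user who holds the smallest dominant share, and stops when the selected task does not fit. The number of iterations grows with the capacities.

Metin \cite{pdrf} introduced Precomputed Dominant Resource Fairness (PDRF) to avoid this loop. Let $g_i$ and $p_i$ be the numbers of tasks that DRF and PDRF give to user $i$, let $ds_i$ be the dominant share of one of her tasks, and let $ds^*=\max_i ds_i$. The main theorem of that study is
\begin{equation}
\label{eq:pdrf}
-1\leq p_i-g_i\leq\ceil*{\frac{ds^*}{ds_i}}-1 .
\end{equation}

Besides running in linear time, PDRF needs to know very little about the demand set: one sum for each resource. Its smart contract implementation \cite{adrf} depends on this. A user adds her terms to the sums when she submits her demand. Later she computes her allocation from the sums and her own record, without reading the record of anyone else.

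It is natural to hope that a richer summary, such as a coarse histogram of the dominant shares or a random sample of the users, would tighten \eqref{eq:pdrf}. In the present study we show that in the worst case no short summary does. Consider $n$ users and $m\geq2$ resources, with demands and capacities of $b$ bits, and fix any value $\kappa$ of $\ceil{ds^*/ds_i}$. For users with this ratio, \eqref{eq:pdrf} allows $\kappa+1$ values of the error. Our results are as follows.

\begin{itemize}
\item These $\kappa+1$ values can be guaranteed in one pass with $m(b+2\log n+1)$ bits (Proposition \ref{prop:pdrf}).
\item If $n\to\infty$ and $b/(\log n\log\log n)\to\infty$, guaranteeing only $\kappa$ consecutive values in one pass takes $(1-o(1))nmb$ bits deterministically, and $\Omega(nmb)$ bits with randomisation. The entire demand matrix has $nmb$ bits. If $b$ is only a large constant times $\log n$, we obtain the weaker bound $mb\cdot n^{\Omega(1/\log\log n)}$ (Theorem \ref{thm:one} and Corollary \ref{cor:one}).
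\item With a fixed number $P\geq2$ of passes, the upper end of \eqref{eq:pdrf} can be lowered to $\theta\cdot ds^*/ds_i$ with $O(\theta^{-1/(P-1)})$ counters per resource. For sufficiently large $n$ and $b$ the exponent is optimal, already with two resources (Proposition \ref{prop:multi} and Theorem \ref{thm:multi}).
\end{itemize}

The closest earlier result is the two-user counterexample in \cite{pdrf}, on which the error of PDRF is about one third of the upper bound in \eqref{eq:pdrf}. That example concerns one algorithm. Our bound applies to every one-pass scheme, and it matches the width of \eqref{eq:pdrf} exactly.

Section \ref{related} reviews related work, and Section \ref{models} describes DRF, PDRF and the class of schemes we consider. Section \ref{windows} presents the property of the DRF loop on which both lower bounds rest. Sections \ref{single} and \ref{multiple} treat one pass and several passes, respectively. Section \ref{discussion} discusses the assumptions, and Section \ref{conclusion} concludes.

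\section{Related Work}
\label{related}

DRF is due to Ghodsi and colleagues \cite{ghodsi}. Parkes and colleagues \cite{parkes} analysed its divisible version, and studied which of its properties survive when tasks are indivisible. PDRF \cite{pdrf} rounds the divisible solution down. It has since been adapted to blockchains \cite{adrf} and to users who arrive and depart \cite{ddrf}, and both adaptations quote \eqref{eq:pdrf} as the guarantee relative to DRF. We are not aware of an earlier memory lower bound for approximating DRF.

The DRF loop merges arithmetic progressions, as the divisor methods of apportionment do. Cheng and Eppstein \cite{cheng} and Reitzig and Wild \cite{reitzig} gave linear-time algorithms for those methods. Their algorithms have access to the whole input, so the question studied here does not arise for them.

Trade-offs between passes and memory go back to the work of Munro and Paterson on selection \cite{munro}, and our multi-pass algorithm is the usual narrowing of an interval. Guha and McGregor \cite{guha} and Chakrabarti and colleagues \cite{ccm} proved lower bounds for the median by encoding pointer jumping, and we borrow this encoding. The hardness of selection does not by itself explain our results, since selecting among $1/\theta$ positions in $P$ passes takes only $O(\theta^{-1/P})$ counters, even for $P=1$.

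We use three more standard tools: families of sets with small intersections \cite{nw}, the packing of inner products into integer products known as Kronecker substitution, and the augmented indexing argument \cite{mnsw,bjkk}. The new ingredient is Lemma \ref{lem:windows}, which uses the first two to control many subcycles of the DRF loop at once.

\section{Related Models}
\label{models}

We keep the notation of \cite{pdrf}. There are $n$ users and $m$ resources. The capacities $r_j\geq1$ and the demands $d_{ij}\geq0$ are integers less than $2^b$, and each demand vector $D_i=\langle d_{i1},\dots,d_{im}\rangle$ is nonzero. The dominant share of user $i$ is $ds_i=\max_j d_{ij}/r_j$. Logarithms are to base $2$, and $\ind{\cdot}$ is the indicator of a condition.

\subsection{Dominant Resource Fairness}

Assign the \emph{levels} $0,ds_i,2ds_i,\dots$ to the successive tasks of user $i$. DRF takes the tasks in nondecreasing order of level, and stops at the first one that does not fit. The tie-breaking policy is arbitrary throughout. Let $h$ be the level of the task that does not fit.

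The tasks with level less than $\tau\geq0$ place the \emph{load}
\[
F_j(\tau)=\sum_{i=1}^n\ceil*{\frac{\tau}{ds_i}}d_{ij}
\]
on resource $j$. We call $\tau$ \emph{feasible} if $F_j(\tau)\leq r_j$ for every $j$.

\begin{lemma}
\label{lem:level}
A level $\tau$ is feasible if and only if $\tau\leq h$, and
\[
\ceil{h/ds_i}\leq g_i\leq\floor{h/ds_i}+1 .
\]
In particular, $g_i\geq\ceil{\tau/ds_i}$ if $\tau$ is feasible, and $g_i\leq\ceil{\tau/ds_i}$ if it is not.
\end{lemma}

\begin{proof}
DRF allocates every task with level below $h$, and none with level above $h$. This gives the bounds on $g_i$, and shows that every $\tau\leq h$ is feasible. If $\tau>h$, the tasks with level below $\tau$ include all allocated tasks together with the one that did not fit.
\end{proof}

\subsection{Precomputed Schemes}

A \emph{$P$-pass scheme with $S$ bits} knows $n$, $m$, $b$ and the capacities. It visits the users in the order $1,\dots,n$, and does so $P$ times, carrying a shared state of $S$ bits from each visit to the next. During a visit it sees the index and the demand vector of the user, and it may read and write a private record belonging to her. After the last pass, each user computes her task count $p_i$ from the shared state, her index, her demand vector and her own record.

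Only the shared state is counted. Computation, private records and the number of the current pass are free. A randomised scheme also has free access to a common random string, which is independent of the input. Our lower bounds do not require the allocation of the scheme to respect the capacities.

\subsection{Precomputed Dominant Resource Fairness}

PDRF computes
\[
T_j=\sum_{i=1}^n\frac{d_{ij}}{ds_i},\qquad \lambda=\min_{j:T_j>0}\frac{r_j}{T_j},\qquad p_i=\floor*{\frac{\lambda}{ds_i}} .
\]
The exact sums $T_j$ can have very long denominators. We therefore check that they can be rounded without any loss in \eqref{eq:pdrf}.

\begin{proposition}
\label{prop:pdrf}
There is a deterministic one-pass scheme with at most $m(b+2\log n+1)$ bits whose allocation respects the capacities and satisfies \eqref{eq:pdrf}.
\end{proposition}

\begin{proof}
Let $M=n2^b$. For each $j$, keep the integer $A_j=\sum_i\floor{Md_{ij}/(r_j\,ds_i)}$, which is at most $n^22^b$. Put $\tilde\lambda=M/\max_jA_j$ and $p_i=\floor{\tilde\lambda/ds_i}$.

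We have $1/\lambda=\max_jT_j/r_j\geq1$ and $1/\lambda-2^{-b}<1/\tilde\lambda\leq1/\lambda$. Hence $\lambda\leq\tilde\lambda<\lambda/(1-2^{-b})$. Since $r_j\leq2^b-1$ and $\lambda T_j\leq r_j$,
\begin{equation}
\label{eq:round}
\tilde\lambda T_j<r_j+1\quad\text{for every }j .
\end{equation}
The integer $\sum_ip_id_{ij}$ is at most $\tilde\lambda T_j$, so it is at most $r_j$.

From $hT_j\leq F_j(h)\leq r_j$ we obtain $h\leq\lambda$. For every $\tau>h$, some $j$ has $r_j+1\leq F_j(\tau)\leq(\tau+ds^*)T_j$. Letting $\tau$ decrease to $h$, we find a $j$ with $r_j+1\leq(h+ds^*)T_j$. Together with \eqref{eq:round} this gives
\begin{equation}
\label{eq:interval}
\tilde\lambda-ds^*<h\leq\tilde\lambda .
\end{equation}
Lemma \ref{lem:level} now yields $-1\leq p_i-g_i<ds^*/ds_i$, which is \eqref{eq:pdrf}.
\end{proof}

\section{Window Structure of the DRF Main Loop}
\label{windows}

We begin with an example. Two resources have capacity $1000$ each, and four users have the demands
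\[
\langle100,0\rangle,\quad\langle100,0\rangle,\quad\langle x,100\rangle,\quad\langle0,1\rangle .
\]
Ties go to the higher dominant share. If $x=50$, the first three users receive four tasks each, and the last user receives $400$. If $x=51$, their fourth tasks need $1004$ units of the first resource in total, and the last user receives only $300$. One unit of a non-dominant demand has moved the stopping point by a whole \emph{subcycle}, in the terminology of \cite{pdrf}. This happens because the load on the first resource is constant inside the subcycle.

A scheme can cope with this example by adding up the demands of the three large users, since they always receive their tasks together. For a lower bound we need many different subcycles in which the load is constant, each revealing a different user. We will arrange that, in the $k$-th of these subcycles, all large users take their tasks near the beginning, except for user $k$, who takes hers at the end.

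The next lemma provides such subcycles, which we call \emph{windows}. In it, a \emph{period} is a dominant share in suitable units, and window $k$ consists of the levels $(\ell_k+y)E$ with $0<y<1$. A user of \emph{type} $(v,x)$ takes a task at position $y\approx x/J$ of window $v$, and near the beginning of every other window. Moreover, the number of tasks she holds before that is an affine function of a short vector, which does not depend on the window.

\begin{lemma}
\label{lem:windows}
Let $K\geq2$, $c\geq2$ and $J\geq1$ be integers, let $0<\omega<1$, and put $s=2c\ceil{\log K}$. With $k,v\in\{1,\dots,K\}$ and $x\in\{0,\dots,J\}$, there exist
\begin{itemize}
\item an even integer $E\geq1/\omega$ with $\log E=O\bigl(c^2\log K\log(cJ\log K)+\log(1/\omega)\bigr)$,
\item subsets $Q_1,\dots,Q_K$ of a set $U$ of size $6cs$, with $|Q_k|=s$, and $|Q_k\cap Q_v|\leq s/c$ for $k\neq v$,
\item integers $\ell_k$ and $\pi(v,x)$ in $[E,(1+\omega)E-1]$, with $\pi(v,0)=E$, and integers $\gamma_k(a)$ for $a\in U$,
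\end{itemize}
with the following property. Define
\[
N_k(v,x)=\ell_k-x\sum_{a\in Q_v}\gamma_k(a),\qquad
\varphi_k(v,x)=\frac xJ\cdot\frac{|Q_k\cap Q_v|}{s}.
\]
Then $(1-\omega)E\leq N_k(v,x)\leq\ell_k$. Whenever $0\leq\pi-\pi(v,x)\leq2/E$, and $y\in(0,1)$ is at distance at least $1/(sJ)$ from each of $0$, $1$ and $\varphi_k(v,x)$,
\begin{equation}
\label{eq:count}
\boxed{\ceil*{\frac{(\ell_k+y)E}{\pi}}=N_k(v,x)+\ind{y>\varphi_k(v,x)}.}
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
B=8sJ,\qquad u=\max\{6cs,\ceil{\log_B(1/\omega)}\},\qquad E=B^{5u},
\]
and $U=\{u+1,\dots,u+6cs\}$. Then $E$ has the stated size, $u\geq48$, and $\omega E\geq B^{4u}$.

Split $U$ into $s$ blocks of size $6c$. Form each $Q_k$ by taking one element from every block, uniformly and independently. Two given sets share at least $s/c$ elements with probability at most
\[
\binom{s}{s/c}(6c)^{-s/c}\leq(\mathrm{e}/6)^{s/c}<K^{-2}.
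\]
By the union bound, some choice has all intersections of the required size. Fix it, and define
\begin{align*}
\alpha_k&=\frac1{sJ}\sum_{a'\in Q_k}B^{-a'}, & \ell_k&=(1+\alpha_k)E,\\
\rho(v,x)&=x\sum_{a\in Q_v}B^a, & \pi(v,x)&=E+\rho(v,x),
\end{align*}
and
\[
\gamma_k(a)=B^a+\frac1{sJ}\sum_{a'\in Q_k,\;a'<a}B^{a-a'} .
\]
Since $sJ$ divides $B$, both $\ell_k$ and $\gamma_k(a)$ are integers. We have $\alpha_kE\leq B^{4u-1}$ and $\rho(v,x)\leq2JB^{2u}\leq B^{2u+1}-1$, so $\ell_k$ and $\pi(v,x)$ lie in the stated interval.

Write $\rho=\rho(v,x)$ and $\varphi=\varphi_k(v,x)$, and consider the product
\[
\alpha_k\rho=\frac{x}{sJ}\sum_{a\in Q_v}\sum_{a'\in Q_k}B^{a-a'} .
\]
The terms with $a'<a$ are those that appear in $\gamma_k$. The terms with $a'=a$ add up to $\varphi$. The terms with $a'>a$ add up to at most $\frac{x}{sJ}\cdot\frac{s}{B-1}\leq\frac2B$. Therefore
\begin{equation}
\label{eq:product}
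(1+\alpha_k)\rho=x\sum_{a\in Q_v}\gamma_k(a)+\varphi+\varepsilon_1,\qquad0\leq\varepsilon_1\leq\frac2B .
\end{equation}
In particular $0\leq\ell_k-N_k(v,x)\leq2\rho\leq\omega E$, which gives the bounds on $N_k(v,x)$.

Now write $\pi=E+\bar\rho$, so that $0\leq\bar\rho-\rho\leq1/B$ and $\bar\rho\leq B^{2u+1}$. We have the identity
\[
\frac{(\ell_k+y)E}{E+\bar\rho}
=\ell_k+y-(1+\alpha_k)\bar\rho-\frac{y\bar\rho}{E}+\frac{(\ell_k+y)\bar\rho^{\,2}}{E(E+\bar\rho)} .
\]
The last two terms have opposite signs, and each is at most $1/B$ in absolute value. Replacing $\bar\rho$ by $\rho$ in the third term changes it by at most $2/B$. Substituting \eqref{eq:product}, we obtain
\[
\frac{(\ell_k+y)E}{\pi}=N_k(v,x)+y-\varphi+\varepsilon,\qquad|\varepsilon|\leq\frac5B<\frac1{sJ}.
\]
Since $0\leq\varphi\leq1$, the assumption on $y$ places $y-\varphi+\varepsilon$ in $(0,1)$ if $y>\varphi$, and in $(-1,0)$ if $y<\varphi$. This proves \eqref{eq:count}.
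\end{proof}

In both applications of the lemma, all resources have the same capacity $r$. We choose an integer scale $G$ and put $\Delta=GE$. The period of a user is her largest demand divided by $G$, and \emph{position $y$ of window $k$} is the level $(\ell_k+y)\Delta/r$. The left side of \eqref{eq:count} is then the number of her tasks below that level. A user whose largest demand is $\Delta$ has type $(1,0)$, and for her this number is $\ell_k+1$.

\section{Bounds for a Single Pass}
\label{single}

\subsection{Bound Theorem}

Let $H$ denote the binary entropy function, with $H(0)=0$.

\begin{theorem}
\label{thm:one}
There is an absolute constant $C$ such that the following holds. Let $m\geq2$ and $\kappa\geq1$ be integers, let $0\leq\delta<1/2$, and let $I$ be a set of $\kappa$ consecutive integers. Suppose that a one-pass scheme with $S$ bits satisfies
\[
\Pr[\,p_i-g_i\in I\,]\geq1-\delta
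\]
on every instance, for every user $i$ with $\ceil{ds^*/ds_i}=\kappa$. Then, for every integer $K$ with $2\leq K\leq n-6$,
\[
S\geq(1-H(\delta))\,Km\,(b-Cw)-C\kappa^2mb\log K,
\]
where $w=\log n+\kappa^2\log K\log(2\kappa\log K)$.
\end{theorem}

\begin{corollary}
\label{cor:one}
Under the assumptions of Theorem \ref{thm:one}, fix $\kappa$ and $\delta$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $b/(\log n\log\log n)\to\infty$, then
\[
\boxed{S\geq(1-H(\delta)-o(1))\,nmb.}
\]
\item[(b)] If $b\geq4C\log n$, then $S=\Omega\bigl(mb\cdot\min\{n,2^{\eta b/\log b}\}\bigr)$, for some $\eta>0$ depending only on $\kappa$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $K=n-6$. For (b), take $K=\min\{n-6,\floor{2^{\eta b/\log b}}\}$. If $\eta$ is small enough then $Cw\leq b/2$, and the second term of the bound is negligible because $K\to\infty$.
\end{proof}

The rest of this section proves Theorem \ref{thm:one}. Alice holds a matrix $z$ and encodes it in the first $n-6$ users. She runs the scheme on them, and sends its state to Bob together with a few sums. By choosing the last six users, Bob will be able to compare any entry of $z$ with any threshold.

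\subsection{The Demand Set}

Apply Lemma \ref{lem:windows} with the given $K$, and with $c=8\kappa$, $J=1$ and $\omega=1/(100n\kappa)$. Then $\log E=O(w)$. Put
\[
\beta=b-\ceil{\log(nE^4)}=b-O(w).
\]
If $\beta\leq0$ there is nothing to prove. Otherwise, set
\[
G=2^\beta E^2,\qquad\Delta=GE,\qquad q=\ceil*{\frac{n-6}{m}},\qquad r=\Bigl(q+\frac72\Bigr)E\Delta .
\]
Every resource has capacity $r$, which is an integer less than $n2^\beta E^4\leq2^b$. All demands below will be smaller than $r$.

\emph{Alice's users.} Alice holds integers $0\leq z_{ij}<2^\beta$ for $i\leq K$ and $j\leq m$. For $K<i\leq n-6$ we put $z_{ij}=0$. User $i$ has type $(i,1)$ if $i\leq K$, and type $(1,0)$ otherwise. Let $\pi_i$ be the integer period of her type. Assign her a \emph{home} resource $j(i)$, in a fixed way, so that each resource is home to $q$ or $q-1$ users. Her demands are
\[
d_{ij}=G\pi_i\cdot\ind{j=j(i)}+2Ez_{ij} .
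\]
Since $2Ez_{ij}<2G/E$, her home resource is dominant and her period lies in $[\pi_i,\pi_i+2/E]$. Hence \eqref{eq:count} applies to her.

Alice's message consists of the state of the scheme after these users, and of the sums
\[
Y_{aj}=\sum_{i\leq K:\;a\in Q_i}z_{ij}\qquad(a\in U,\ j\leq m).
\]
Each sum is less than $2^b$, so the message has $S+O(\kappa^2mb\log K)$ bits.

\emph{Bob's users.} Bob is given $k\leq K$, $j\leq m$ and an integer $0\leq\zeta<2^\beta$, and must decide whether $z_{kj}\geq\zeta$. He picks a resource $j'\neq j$ and adds the following users.
\begin{itemize}
\item Three users demand $\Delta$ of resource $j$.
\item Two users demand $\Delta$ of resource $j'$. They also demand $\sigma_1$ and $\sigma_2$ of resource $j$, respectively, where $0\leq\sigma_1,\sigma_2\leq\Delta$.
\item User $n$, the \emph{probe}, demands $d\leq2\Delta$ of resource $j'$.
\end{itemize}
All their other demands are zero. We choose $\sigma_1$, $\sigma_2$ and $d$ in the next two subsections.

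\subsection{Feasibility of the Window}

Write $\ell=\ell_k$. We examine window $k$ at the two positions
\[
y_0=\frac1{4\kappa},\qquad y_1=1-\frac1{4\kappa}.
\]

\begin{lemma}
\label{lem:feasible}
From Alice's message, Bob can choose $\sigma_1$ and $\sigma_2$ so that both positions are feasible if $z_{kj}\geq\zeta$, and both are infeasible if $z_{kj}<\zeta$.
\end{lemma}

\begin{proof}
For $i\leq n-6$, let $\nu_i$ be the value of $N_k$ at the type of user $i$. The value of $\varphi_k$ is $1$ for user $k$, and at most $1/(8\kappa)$ for each of Alice's other users. Both positions are at distance at least $1/(8\kappa)\geq1/s$ from these values and from $0$. By \eqref{eq:count}, at either position user $k$ has $\nu_k$ tasks, and every other user $i\leq n-6$ has $\nu_i+1$. Bob's first five users have $\ell+1$ tasks each.

The load on resource $j$ is therefore the same at both positions. It equals
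\begin{equation}
\label{eq:load}
V+(\ell+1)(\sigma_1+\sigma_2)-2E(z_{kj}-\zeta),
\end{equation}
where
\[
V=\sum_{i\leq n-6}(\nu_i+1)d_{ij}+3(\ell+1)\Delta-G\pi_k\cdot\ind{j=j(k)}-2E\zeta .
\]
Bob can compute $V$, because the only part of it that depends on $z$ is $2E$ times
\[
\sum_{i\leq K}(\nu_i+1)z_{ij}=\sum_{a\in U}\Bigl(\frac{\ell+1}{s}-\gamma_k(a)\Bigr)Y_{aj}.
\]

We next estimate loads in units of $E\Delta$. Each of the task counts above is within $\omega E$ of $E$. Consequently each demand term of the form $G\pi_i$ or $\Delta$ contributes an amount within $3\omega$ of $1$. On any one resource, the terms $2Ez_{ij}$ contribute at most $4n/E^2\leq4n\omega$ in total. The two terms subtracted in $V$ amount to at most $3/E\leq3\omega$. These errors add up to at most $10n\omega\leq1/10$.

It follows that $V/(E\Delta)$ is within $1/10$ of $q+2$ or of $q+3$, and so $0\leq r-V\leq2E\Delta$. Bob can therefore choose integers $\sigma_1,\sigma_2\in[0,\Delta]$ with
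\[
\sigma_1+\sigma_2=\floor*{\frac{r-V}{\ell+1}} .
\]
Then \eqref{eq:load} becomes $r-R-2E(z_{kj}-\zeta)$, with a remainder $0\leq R\leq\ell<2E$. This is at most $r$ exactly when $z_{kj}\geq\zeta$.

No other resource is overloaded. Such a resource is home to at most $q$ of Alice's users, and is used by at most two of Bob's first five. Without the probe, its load is at most $(q+2.1)E\Delta$. The probe adds at most $(\ell+1)\Delta+d\leq1.1E\Delta$, and the total is less than $r$.
\end{proof}

\subsection{The Allocation of the Probe}

We choose $d$ so that the probe receives $\kappa$ tasks between the two positions. Put
\[
L_0=(\ell+y_0)\Delta,\qquad L_1=(\ell+y_1)\Delta,
\]
\[
N=\floor*{\Bigl(\kappa-\frac18\Bigr)(\ell+y_0)},\qquad d=\ceil*{\frac{L_0}{N}} .
\]
Since $N^2/L_0\leq2\kappa^2/G\leq1/8$,
\begin{equation}
\label{eq:probe}
N\geq\frac{L_0}{d}>\frac{N}{1+N/L_0}\geq N-\frac18 .
\end{equation}
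Dividing by $\ell+y_0\geq E\geq16$ gives
\[
\kappa-\frac14\leq\frac\Delta d\leq\kappa-\frac18 .
\]
In particular $d\leq2\Delta$, as promised. Furthermore,
\begin{equation}
\label{eq:probe2}
\frac{L_1}{d}=\frac{L_0}{d}+\Bigl(1-\frac1{2\kappa}\Bigr)\frac\Delta d>N-\frac18+\kappa-\frac34>N+\kappa-1 .
\end{equation}

The guarantee of the scheme applies to the probe. To see this, note that the largest demand of the other users lies in $[\Delta,(1+\omega)\Delta]$. If $\kappa=1$, then $d\geq8\Delta/7$, so $ds_n=ds^*$. If $\kappa\geq2$, then $d<\Delta$, and $ds^*/ds_n$ lies between $\kappa-\frac14$ and $(1+\omega)(\kappa-\frac18)\leq\kappa$. In both cases $\ceil{ds^*/ds_n}=\kappa$.

Lemmas \ref{lem:level} and \ref{lem:feasible}, together with \eqref{eq:probe} and \eqref{eq:probe2}, give
\[
\boxed{z_{kj}\geq\zeta\implies g_n\geq N+\kappa,\qquad z_{kj}<\zeta\implies g_n\leq N.}
\]
Bob completes the pass and computes $p_n$. Suppose that $p_n-g_n\in I$. Then $p_n\geq N+\kappa+\min I$ in the first case, and $p_n\leq N+\kappa-1+\min I$ in the second. Thus Bob decides whether $z_{kj}\geq\zeta$. The instance depends only on $z$, $k$, $j$ and $\zeta$, and not on the random string, so he errs with probability at most $\delta$.

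\subsection{Counting the Bits}

Let $z$ be uniformly random. List its $Km\beta$ bits as $X_1,X_2,\dots$, entry by entry, starting each entry with its most significant bit. Given the earlier bits of $z_{kj}$, the next bit is $1$ exactly when $z_{kj}\geq\zeta$, where $\zeta$ consists of those earlier bits followed by $10\cdots0$.

Hence Bob can predict $X_t$, with error at most $\delta$, from the earlier bits $X_{<t}$, the message $\Pi$ and the random string $\Omega$. By the chain rule for mutual information and Fano's inequality,
\begin{align*}
S+O(\kappa^2mb\log K)&\geq\mathrm{I}(z;\Pi\mid\Omega)
=\sum_t\bigl(1-\mathrm{H}(X_t\mid X_{<t},\Pi,\Omega)\bigr)\\
&\geq(1-H(\delta))\,Km\beta .
\end{align*}
Since $\beta=b-O(w)$, this proves Theorem \ref{thm:one}. \qed

\section{Bounds for Multiple Passes}
\label{multiple}

The difficulty in a single pass is that the scheme does not know in which window DRF will stop. One pass of PDRF locates that window, and later passes can search inside it.

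\subsection{Refining PDRF}

\begin{proposition}
\label{prop:multi}
Fix $P\geq2$ and let $0<\theta<1$. There is a deterministic $P$-pass scheme with $O\bigl(m(b\,\theta^{-1/(P-1)}+\log n)\bigr)$ bits whose allocation respects the capacities and satisfies
\[
-1\leq p_i-g_i\leq\theta\cdot\frac{ds^*}{ds_i}.
\]
\end{proposition}

\begin{proof}
Let $t=\ceil{\theta^{-1/(P-1)}}$. The first pass computes $ds^*$ and the value $\tilde\lambda$ of Proposition \ref{prop:pdrf}. By \eqref{eq:interval}, $h$ lies in $[\tilde\lambda-ds^*,\tilde\lambda]$.

Each later pass divides the current interval into $t$ equal parts. It accumulates the $m$ loads at each dividing point, in counters capped at $2^b$. Negative points are regarded as feasible. By Lemma \ref{lem:level} this identifies a part that contains $h$, and the scheme records its index.

The right endpoint $\tau$ of the last interval satisfies $h\leq\tau\leq h+\theta\,ds^*$. Put $p_i=\floor{\tau/ds_i}$. The error bound follows from Lemma \ref{lem:level}, and the capacities are respected because $\tau\leq\tilde\lambda$.
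\end{proof}

For example, two passes and $O(m(\kappa b+\log n))$ bits confine the error to $\{-1,0\}$ for every user with $ds^*/ds_i\leq\kappa$. For $\kappa\geq2$, in the setting of Corollary \ref{cor:one}(a), the same guarantee costs $(1-o(1))nmb$ bits in one pass.

\subsection{No Smaller Exponent}

The scheme above spends its first pass entirely on PDRF, which is why the exponent is $1/(P-1)$ and not $1/P$. We now show that every scheme loses this pass.

\begin{theorem}
\label{thm:multi}
For every $P\geq2$ there is a constant $C_P$ such that the following holds for all sufficiently small $\theta>0$. Let $m=2$, $n\geq\theta^{-P/(P-1)}$ and $b\geq C_P(\log^2(1/\theta)+\log n)$. Suppose that a $P$-pass scheme with $S$ bits satisfies
\[
\Pr\Bigl[\,|p_i-g_i|\leq1+\theta\cdot\frac{ds^*}{ds_i}\Bigr]\geq\frac23
\]
on every instance, for every user $i$. Then
\[
\boxed{S\geq\theta^{-1/(P-1)}/C_P.}
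\]
\end{theorem}

We reduce from \emph{tree pointer jumping}. Take a complete $t$-ary tree with $P+1$ layers, numbered from the leaves to the root. Player $1$ holds a bit for every leaf. For $2\leq l\leq P+1$, player $l$ holds a pointer from every node of layer $l$ to one of its children. The players must output the bit of the leaf reached by following the pointers from the root. In each round they broadcast one message each, in the order $1,\dots,P+1$, and the last message is the output.

We use the following result of Chakrabarti, Cormode and McGregor \cite{ccm}, as stated in \cite[Theorem 3.2]{cw}. \emph{If a public-coin protocol solves this problem in $P$ rounds with error at most $1/3$, and sends at most $X$ bits in each round, then $X=\Omega(t/P^2)$.}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Let $t=\floor{(64\theta)^{-1/(P-1)}}\geq2$ and $\Lambda=t^{P-1}$. Then $\theta\leq1/(64\Lambda)$ and $n\geq7t^P$. The root has $t$ subtrees, each with $\Lambda$ leaves. We encode each subtree as a weighted median, and place it in a window of its own.

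\emph{Weighted points.} Number the leaves of a subtree $0,\dots,\Lambda-1$ from left to right. Leaf $f$ owns the coordinates $3\Lambda+2f$ and $3\Lambda+2f+1$, and an internal node owns the coordinates of its leaves. Put $W_l=(2t-1)^{l-1}$ and $W=W_P$.

Each leaf places a point of weight $1$ at its first coordinate if its bit is $0$, and at its second if its bit is $1$. A node of layer $l$, with $2\leq l\leq P$, that points to its $a$-th child places two points. One has weight $(t-a)W_{l-1}$ and lies at its smallest coordinate. The other has weight $(a-1)W_{l-1}$ and lies at its largest.

By induction on $l$, a node of layer $l$ and its descendants place total weight $W_l$. Of this, at most $(W_l-1)/2$ lies strictly on either side of the point of the leaf reached from that node. Indeed, the weight on either side is at most
\[
(t-a)W_{l-1}+(a-1)W_{l-1}+\frac{W_{l-1}-1}{2}=\frac{W_l-1}{2}.
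\]
Let the root point to subtree $k$, and let $x^*$ be the coordinate of the point of the leaf reached. The answer is the parity of $x^*-3\Lambda$.

\emph{The demand set.} Apply Lemma \ref{lem:windows} with $K=t$, $c=5$, $J=6\Lambda$ and $\omega=1/(100n)$. Note that $s\geq10$. Put $G=40tWJ$ and $\Delta=GE$. Let $n_0\leq3t^P$ be the number of points, including those of weight zero, and put $n_1=n-n_0-2\geq n_0+2$. Both resources have capacity
\[
r=\Bigl(n_1+\frac12\Bigr)E\Delta .
\]
Since $\log r=O(P\log^2t+\log n)$, we have $r<2^b$ if $C_P$ is large enough.

A point $i$ with weight $w_i$ and coordinate $x_i$ in subtree $v_i$ becomes a user with
\[
D_i=\langle\,G\pi(v_i,x_i),\ 2Ew_i\,\rangle .
\]
Her first resource is dominant, so she has type $(v_i,x_i)$. These users are ordered by layer, starting from the leaves, and each is known to the player of her layer. Player $P+1$ then appends $n_1$ users with demand $\langle0,\Delta\rangle$, one user with demand $\langle\Delta,\sigma\rangle$, and a probe with demand $\langle\Delta/(10J),0\rangle$. Writing $\ell=\ell_k$, the player sets $\sigma=\floor{(r-V)/(\ell+1)}$, where
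\[
V=2E\Bigl(\sum_{i\leq n_0}N_k(v_i,x_i)\,w_i+(t-1)W+\frac{W-1}2\Bigr)+n_1(\ell+1)\Delta .
\]
The first term of $V$ lies between $0$ and $4E^2tW\leq E\Delta/10$. The second lies between $n_1E\Delta$ and $(n_1+n\omega)E\Delta$. Hence $0\leq\sigma\leq\Delta$.

The total weight is always $tW$. To compute $V$, player $P+1$ therefore needs only $k$ and the sums $\sum_{i:\,a\in Q_{v_i}}x_iw_i$ for $a\in U$. These are $O(\log t)$ integers of $O(P\log t)$ bits. Each earlier player broadcasts their contribution to them in the first round.

\emph{The stopping level.} Consider the positions $y_\pm=(x^*\pm\frac1{10})/J$ of window $k$, which lie in $[0.49,5/6]$. The users from subtree $k$ have $\varphi_k=x_i/J$, and those from other subtrees have $\varphi_k\leq1/5$. Thus \eqref{eq:count} applies at both positions.

The load on the first resource is at most $(n_0+2+3n\omega)E\Delta<r$. Let $W(y)$ be the weight of the points of subtree $k$ with coordinate less than $Jy$. The load on the second resource at $y\in\{y_-,y_+\}$ is
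\[
r-R+2E\Bigl(W(y)-\frac{W-1}{2}\Bigr),\qquad\text{where }0\leq R\leq\ell<2E .
\]
We have $W(y_-)\leq(W-1)/2$ and $W(y_+)\geq(W+1)/2$. So $y_-$ is feasible and $y_+$ is not. The probe has $10(J\ell+x^*)\pm1$ tasks below these positions, and Lemma \ref{lem:level} gives
\[
|g_n-10(J\ell+x^*)|\leq1 .
\]

\emph{The protocol.} The players simulate one pass in each round by broadcasting the shared state. Each player keeps the private records of their own users. Since $ds^*/ds_n\leq10J(1+\omega)\leq64\Lambda$, we have $|p_n-g_n|\leq2$ with probability at least $2/3$. In that event $J\ell+x^*$ is the integer nearest to $p_n/10$, and player $P+1$ obtains the answer.

A round uses at most $(P+1)S+O(P^2\log^2t)$ bits. The cited bound gives $S=\Omega(t/P^3)-O(P\log^2t)$, and the theorem follows for small $\theta$.
\end{proof}

\section{Discussion}
\label{discussion}

\subsection{The Length of the Numbers}

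Some lower limit on $b$ is necessary in Corollary \ref{cor:one}. There are at most $m2^b$ possible dominant shares. A one-pass scheme can keep the total demand vector for each of them in $O(m^22^b(b+\log n))$ bits. This determines $h$, and $p_i=\ceil{h/ds_i}$ then has its error in $\{-1,0\}$. For fixed $m$, $\kappa\geq2$ and $b\leq0.99\log n$, the range of PDRF can thus be narrowed with $o(n)$ bits.

On the other hand, Corollary \ref{cor:one}(b) gives $\Omega(nmb)$ once $b$ is a large constant times $\log n\log\log n$. We do not know whether the factor $\log\log n$ can be removed. It enters through the base $B$ in Lemma \ref{lem:windows}.

\subsection{Scope of the Bounds}

The assumption $m\geq2$ is also necessary in our model. With one resource, $\lambda=1/n$ is known in advance. The second pass of Proposition \ref{prop:multi} can then be made at once, in parallel for each of the $O(b)$ powers of two that may approximate $ds^*$.

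Our results are worst-case bounds, and they are consistent with the small errors observed on random demands in \cite{pdrf}. Like that study, we allow zero demands, and we use the version of DRF that stops at the first task that does not fit. We make no claim about versions that skip a blocked user and continue.

\section{Conclusion}
\label{conclusion}

PDRF summarises a demand set by one sum for each resource. For two or more resources and sufficiently long numbers, its worst-case error range cannot be narrowed by even one task in a single deterministic pass, unless the summary is asymptotically as long as the demand matrix. Further accuracy has to come from further passes. For two resources, any fixed number of passes and sufficiently large instances, running PDRF and then subdividing its interval is optimal in memory up to a factor $O(b)$. It remains open to remove this factor, and to find the exact memory needed in one pass when $b=\Theta(\log n)$.

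\end{document}
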